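# The Cost of Lossless Finite-State Decompression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how large information lossless finite-state decompressors must be in order to compete with lossy ones on every string. The main theorem of Doty and Moser (2006) asserts that for every $k$ there is a $k'$ such that, for each string, the best lossless decompressor of description length at most $k'$ has a program as short as the best decompressor of description length at most $k$. We show that this assertion is false, and we prove a quantitative replacement.

A single four-state decompressor beats every finite family of lossless decompressors by a linear margin on infinitely many strings. If programs may grow by a factor $1+\epsilon$, where $0<\epsilon\le 1/2$, then $k'=(\log(k/\epsilon))^{O(k)}$ suffices. For large $k$, it is necessary that $k'=\Omega(\log(1/\epsilon))$ and, when $\epsilon\le 1/k$, that $k'\ge 2^{\Omega(k/\log^3k)}$. For strongly connected decompressors the exact inequality does hold, with $k'=2^{O(k\log k)}$, and this exponent is optimal up to a polylogarithmic factor.

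## 1 Introduction

A decompressor that has several programs for the same string wastes some of its programs. This paper asks whether a finite-state decompressor can always be freed of this waste without making any string harder to describe, and how much larger it must become.

For infinite sequences, and in the limit of large machines, the answer is known. Finite-state dimension [2] and its strong version, the compressibility of Ziv and Lempel [13], measure the best ratios achieved by *information lossless (IL)* finite-state compressors. Sheinwald, Lempel, and Ziv [11] showed that finite-state decoders achieve the same compressibility. Kozachinskiy and Shen [5] characterized finite-state dimension by a more general, nondeterministic class of decompressors.

Doty and Moser [3] considered the finer question of individual strings. Let $\mathrm{D}^k_{\mathrm{FS}}(x)$ be the length of a shortest input on which some finite-state transducer (FST) with a description of at most $k$ bits outputs $x$. Define $\mathrm{D}^k_{\mathrm{ILFS}}(x)$ in the same way using only IL transducers. In both quantities the transducer may depend on $x$. The main theorem of [3] (Theorem 3.10 there) states that for every $k$ there is a $k'$ such that

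$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le \mathrm{D}^k_{\mathrm{FS}}(x)\quad\text{for all strings }x. \tag{1.1}$$

No bound on $k'$ is given. For $\epsilon\ge0$, let $\kappa(k,\epsilon)$ be the least $k'$ such that

$$\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le (1+\epsilon)\,\mathrm{D}^k_{\mathrm{FS}}(x)\quad\text{for all strings }x, \tag{1.2}$$

or $\infty$ if there is none. We consider two questions.

1. Is $\kappa(k,0)$ finite, as (1.1) asserts?
2. How does $\kappa(k,\epsilon)$ grow with $k$ and with $1/\epsilon$?

The answer to question 1 is no, for all sufficiently large $k$. The counterexample is a four-state FST that can abbreviate runs of zeros and can, at any time, switch permanently to copying its input. It shows that (1.1) fails even with an additive term $o(|x|)$. The characterization of finite-state dimension that [3] derives from (1.1) remains true.

For question 2, the natural approach is block coding, the tool behind the asymptotic results. It uses blocks of length at least $1/\epsilon$, and hence tables of size exponential in $1/\epsilon$. Our main result, Theorem 3.12, lowers this dependence by two exponentials and shows that no further exponential can be saved. For large $k$ and $0<\epsilon\le1/k$, it gives

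$$\max\left\{2^{\Omega(k/\log^3k)},\ \Omega\left(\log\tfrac1\epsilon\right)\right\}\ \le\ \kappa(k,\epsilon)\ \le\ \left(\log\tfrac1\epsilon\right)^{O(k)}. \tag{1.3}$$

Thus for fixed large $k$, $\kappa(k,\epsilon)$ is polynomially related to $\log(1/\epsilon)$, while $\log\kappa(k,1/k)$ equals $k$ up to polylogarithmic factors.

We also recover the exact inequality (1.1) in two settings. It holds for all strings of length at most $n$ with $k'=(\log kn)^{O(k)}$, and for large $k$ this requires $k'=\Omega(\log n)$. It holds with $k'=2^{O(k\log k)}$, for strings of any length, if the lossy decompressor is strongly connected, or if its run ends in a state from which information can still be lost.

The idea of the upper bound is to let the given FST jump anywhere at a fixed price. The costs of all competing ways to produce a string then stay within that price of each other, so a finite automaton can check that a program is the canonical cheapest one. A jump is announced by an escape word. A rarely used word of length $O(\log(k/\epsilon))$ gives (1.2). When information can still be lost, there is a word that canonical programs never use, and the jumps come for free.

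Several ingredients come from earlier work. From [3] we take the idea of discarding the worse of two equivalent paths, and the use of a sink state with suffix-free outputs. Tracking costs relative to their minimum is the standard method for determinizing weighted automata [8]. The counterexample uses the Kraft matrix of an IL transducer [7] and the two-cycle criterion for unbounded ambiguity [12]. Weighted automata that minimize over a switching point are known not to be *equivalent* to finitely ambiguous ones in general [6]. Here we must also exclude IL machines that give *shorter* programs. The lower bound in $k$ uses a hidden-coordinate problem like that of Shamir [10], and a rectangle argument in the tradition of Razborov [9] and Klauck [4], who used inputs with more than one witness. We know of no earlier refutation of (1.1), and of no earlier bounds of the form (1.3).

## 2 Preliminaries

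### 2.1 Notation

Fix the alphabet $\Sigma=\{0,\dots,b-1\}$, where $b\ge2$. We write $\lambda$ for the empty string, $|x|$ for the length of $x$, $x[j]$ for its symbol in position $j$ (starting from $0$), and $x\upharpoonright j$ for its prefix of length $j$. Logarithms are in base 2 unless marked otherwise. Implicit constants depend only on $b$ and on the representation of transducers fixed below.

### 2.2 Finite-State Decompression

An *FST* is a tuple $T=(Q,\delta,\nu,q_0)$ with a finite state set $Q$, a transition function $\delta:Q\times\Sigma\to Q$, an output function $\nu:Q\times\Sigma\to\Sigma^*$, and an initial state $q_0$ from which all states are reachable. We extend $\delta(q,\cdot)$ and $\nu(q,\cdot)$ to strings as usual, and put

$$T(\pi)=\nu(q_0,\pi),\qquad \mathrm{D}_T(x)=\min\{\,|\pi| : T(\pi)=x\,\},$$

with $\min\emptyset=\infty$. We call $T$ *strongly connected* if every state is reachable from every other.

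A state $q$ is *lossy* if there are strings $\pi_1\ne\pi_2$ with $\delta(q,\pi_1)=\delta(q,\pi_2)$ and $\nu(q,\pi_1)=\nu(q,\pi_2)$. Such a pair is a *collision* at $q$. Any state from which a lossy state is reachable is itself lossy. The FST is *IL*, or an *ILFST*, if $q_0$ is not lossy.

The *size* of $T$ is $\|T\|=|Q|+\sum_{q,a}|\nu(q,a)|$. Up to renaming of states, there are $2^{O(s\log 2s)}$ FSTs of size at most $s$. Let $|T|$ be the length of a standard binary representation of $T$. We need only that

$$\|T\|=O(|T|)\quad\text{and}\quad |T|=O(\|T\|\log(2\|T\|)), \tag{2.1}$$

which holds for the usual listings of the transition table, such as that of [1]. Then $\mathrm{D}^k_{\mathrm{FS}}(x)$ is the minimum of $\mathrm{D}_T(x)$ over FSTs with $|T|\le k$, and $\mathrm{D}^k_{\mathrm{ILFS}}(x)$ is the minimum over ILFSTs with $|T|\le k$.

It is convenient to produce output one symbol at a time. The graph $G_T$ is obtained by replacing each transition $(q,a)$ by a chain of $\max\{1,|\nu(q,a)|\}$ edges from $q$ to $\delta(q,a)$, through new inner vertices. The edges have *labels* in $\Sigma\cup\{\lambda\}$ that spell $\nu(q,a)$. The first edge of the chain has *cost* 1 and carries the *tag* $a$. The others have cost 0 and no tag. The graph has at most $\|T\|$ vertices.

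Paths may repeat vertices, while cycles are simple. Along a path, labels concatenate and costs add. A *component* is a strongly connected component.

**Observation 2.1.** *The following hold in $G_T$.*

1. *The paths from a state $p$ to a state $q$ correspond, through their tags, to the strings $\pi$ with $\delta(p,\pi)=q$. The path of $\pi$ has cost $|\pi|$ and label $\nu(p,\pi)$.*
2. *Every path is determined by its endpoints and its string of tags.*
3. *If $T$ is IL, every path is determined by its endpoints and its label. In particular, no cycle has label $\lambda$.*

For (2), note that an inner vertex has only one outgoing edge. For (3), extend the paths in question so that they begin at $q_0$ and end at a state, and use (1).

## 3 The Cost of Removing Information Loss

### 3.1 Failure of the Exact Inequality

Call a component *expanding* if it contains a cycle whose label is longer than its cost. The following lemma shows that an expanding component of an ILFST pays for this cycle on almost every string. For an integer $s\ge1$, put

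$$\eta=\frac{1}{200\,s\,b^{2s+1}}.$$

**Lemma 3.1.** *Let $U$ be an ILFST of size at most $s$, let $C$ be an expanding component of $G_U$, and let $L\ge1$. At most $6Ls^2b^{\,s+L-\eta L/2}$ paths in $C$ have a label of length $L$ and cost at most $(1+\eta)L$.*

*Proof.* For states $p,q$ in $C$, let $Y_{pq}=\sum_{a:\,\delta(p,a)=q}b^{-|\nu(p,a)|}$. Distinct inputs leading from $p$ to $q$ have distinct outputs, so $(Y^m)_{pq}\le sm+1$. Hence, as in [7], the irreducible matrix $Y$ has spectral radius at most 1. By the Perron–Frobenius theorem there is a positive vector $v$ with $Yv\le v$. For a state $p$ in $C$, define

$$P_p(\pi)=b^{-|\nu(p,\pi)|}\,v_{\delta(p,\pi)}/v_p$$

if $\delta(p,\pi)\in C$, and $P_p(\pi)=0$ otherwise. Then $P_p(\lambda)=1$ and $\sum_aP_p(\pi a)\le P_p(\pi)$. Applying $P_p\le1$ to simple paths shows that $b^{-s}\le v_q/v_p\le b^s$ for all states $p,q$ in $C$.

Fix $p$. Let $\rho$ lead from $p$ to a state on a cycle whose label is longer than its cost, and let $\sigma$ lead around that cycle, with $|\rho|,|\sigma|\le s$. Then

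$$b^{|\rho\sigma|}P_p(\rho\sigma)\le\tfrac12\, b^{|\rho|}P_p(\rho).$$

So for some $\tau\in\{\rho,\rho\sigma\}$, the numbers $\alpha=P_p(\tau)$ and $\beta=b^{-|\tau|}$ differ by a factor of at least $\sqrt2$. This gives $(\sqrt\alpha-\sqrt\beta)^2\ge b^{-2s}/50$. Apply the Cauchy–Schwarz inequality separately to the extensions of $\tau$ and to the other strings:

$$\sum_{\pi\in\Sigma^{2s}}\sqrt{P_p(\pi)\,b^{-2s}}\le\sqrt{\alpha\beta}+\sqrt{(1-\alpha)(1-\beta)}\le1-\tfrac12(\sqrt\alpha-\sqrt\beta)^2\le 1-2sb\eta\le b^{-2s\eta}.$$

The corresponding sum for any other length is at most 1. Since the weights $P$ multiply along a run, it follows that for every $m$,

$$\sum_{\pi\in\Sigma^m}\sqrt{P_p(\pi)\,b^{-m}}\le b^{-2s\eta\lfloor m/(2s)\rfloor}\le2b^{-\eta m}. \tag{3.1}$$

Now consider a path in $C$ with given endpoints, cost $m$, and label length $L$. Let $p$ be the first state reached from its first vertex, possibly that vertex itself. The tag string $\pi$ satisfies $\delta(p,\pi)\in C$ and $|\nu(p,\pi)|\le L+s$, so $P_p(\pi)\ge b^{-L-2s}$. By (3.1) and Observation 2.1(2), there are at most $2b^{\,s+L/2+(1/2-\eta)m}$ such paths. For $m\le(1+\eta)L$, this is at most $2b^{\,s+L-\eta L/2}$. Sum over at most $s^2$ pairs of endpoints and at most $3L$ values of $m$. □

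The next lemma is an instance of the ambiguity criterion of [12]. It says that an ILFST producing a periodic string spends nearly all its time in one component.

**Lemma 3.2.** *Let $U$ be an ILFST of size at most $s$, let $z\ne\lambda$, and let $n\ge s$. Suppose that $v_0,\dots,v_n$ are vertices of $G_U$, with a path labeled $z$ from each $v_{i-1}$ to $v_i$. Then some component contains $v_i$ for all but at most $s$ indices $i$.*

*Proof.* Some vertex occurs twice in the list. It suffices to show that all repeated vertices lie in one component. Suppose instead that the concatenated path contains closed subpaths labeled $z^i$ and $z^j$, with $i,j\ge1$, in different components $C$ and $C'$. We may traverse the first $j$ more times, or the second $i$ more times. The two resulting paths have the same endpoints and the same label $z^{n+ij}$, but different numbers of edges in $C$. This contradicts Observation 2.1(3). □

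Let $T_0$ be the following FST with states $q_0,q_1,q_2,q_3$.

- In $q_0$, input $0$ outputs $00$ and stays in $q_0$. Other inputs lead to $q_1$ without output.
- In $q_1$, input $0$ leads to $q_2$ and other inputs lead to $q_3$, without output.
- In $q_2$, the input symbol is output and the next state is $q_0$.
- In $q_3$, the input symbol is output and the state remains $q_3$.

Thus the instruction $0$ prints $00$, the instruction $10a$ prints $a$, and the instruction $11$ copies the rest of the input.

**Theorem 3.3.** *There is a constant $A$ with the following property. For every $s\ge1$ there are infinitely many nonempty strings $x$, one of them of length at most $2^{As}$, such that $\mathrm{D}_{T_0}(x)\le|x|$ and every ILFST $U$ of size at most $s$ satisfies*

$$\mathrm{D}_U(x)\ge\mathrm{D}_{T_0}(x)+2^{-As}|x|.$$

*Proof.* Choose a multiple $L\ge2s/\eta$ of $\operatorname{lcm}(1,\dots,s)$ so large that the bound of Lemma 3.1, summed over all expanding components of all ILFSTs of size at most $s$, is less than $b^L$. There are $2^{O(s\log2s)}$ such components, and both $1/\eta$ and $\operatorname{lcm}(1,\dots,s)$ are $2^{O(s)}$. So we may take $L=2^{O(s)}$. There is then a string $w\in\Sigma^L$ such that every path labeled $w$ in any of these components costs more than $(1+\eta)L$.

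For an integer $M\ge30s$, put $n=20M/\eta$ and

$$y=w0^s,\qquad z=y0^{10L},\qquad x=z^My^{\,n-M}.$$

Then $|y|\le(1+\eta/2)L$, $|z|\le12L$, and

$$|x|=n|y|+10LM\le(1+\eta)nL. \tag{3.2}$$

The FST $T_0$ can print each $z$ at cost $3|y|+5L$ and then copy the remainder. Hence

$$\mathrm{D}_{T_0}(x)\le|x|-M(5L-2|y|)+2\le|x|-ML+2. \tag{3.3}$$

Let $U$ be an ILFST of size at most $s$. Take any path labeled $x$ in $G_U$, and cut it into $n$ pieces labeled $z$ or $y$, at vertices $v_0,\dots,v_n$. Since $y$ ends in $0^s$, each piece labeled $y$ contains, within these final zeros, a closed subpath labeled $0^j$ with $1\le j\le s$. As $j$ divides $10L$, repeating this subpath gives a path labeled $z$ with the same endpoints. So Lemma 3.2 applies to $v_0,\dots,v_n$. A path cannot return to a component it has left, so at least $n-s$ consecutive pieces of the original path lie in one component $C$.

If $C$ is expanding, each of these pieces costs more than $(1+\eta)L$. By (3.2), the path costs at least $|x|-2sL$.

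If $C$ is not expanding, decompose these consecutive pieces into cycles and one simple path. Their total label length is at least $|x|-12sL$. Each cycle costs at least the length of its label, and the simple path has fewer than $s$ edges. So the path costs at least $|x|-13sL$.

In both cases, (3.2) and (3.3) give

$$\mathrm{D}_U(x)-\mathrm{D}_{T_0}(x)\ge ML-2-13sL\ge ML/2\ge\eta|x|/80.$$

For $M=30s$, we have $|x|=2^{O(s)}$. □

Theorem 3.3 contradicts (1.1). The gap in the proof in [3] lies in its termination argument. The procedure there removes a "simple bad pair" of paths, but it need not remove the bad pairs obtained from that pair by inserting cycles, and these can then become simple.

### 3.2 Lossless Simulation with Jumps

A *partial FST* may have undefined transitions, and it has a set of accepting states. It *accepts* an input if its run is defined and ends in an accepting state. The following lemma uses the sink construction of [3].

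**Lemma 3.4.** *Let $W$ be a partial FST that accepts at least one input and gives distinct outputs on distinct accepted inputs. Then there is an ILFST $U$ of size $O(\|W\|)$ that agrees with $W$ on all accepted inputs.*

*Proof.* Delete all states that lie on no accepting run. Two inputs with the same output and final state now have a common continuation to accepted inputs with the same output, so they are equal.

For each undefined transition $(q,a)$, add a new state, entered by that transition with output $01$. On each input $a'$, the new state loops and outputs $a'a'$. Suppose a run ends in this state. Reading its output from the right, two symbols at a time, up to the first pair $01$ recovers the input read after $(q,a)$. The remaining output, together with $q$, determines the input read before it. So the resulting FST is IL. □

Fix an FST $T$ of size at most $s$ and a set of states $Q'$ containing $q_0$. Let $H$ be the subgraph of $G_T$ consisting of $Q'$ and the chains of the transitions between states of $Q'$. Let $V$ be its vertex set. For an integer $K\ge1$, form $H_K$ by adding, for all $u,v\in V$ and $a\in\Sigma$, a *jump* from $u$ to $v$: an untagged edge with label $a$ and cost $K$. Fix a linear order on all these edges, independent of $K$.

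Let $d(y,v)$ be the least cost of a path in $H_K$ from $q_0$ to $v$ with label $y$. An edge $g$ from $u$ to $v$ with label $a\in\Sigma\cup\{\lambda\}$ is *tight for $y$* if $y=y'a$ and

$$d(y',u)+\operatorname{cost}(g)=d(y,v)<\infty.$$

The last edge of a cheapest path is always tight. A path $g_1\cdots g_m$ from $q_0$ is *canonical* if each $g_i$ is the least edge into its endpoint that is tight for the label of $g_1\cdots g_i$.

**Lemma 3.5.** *If $d(y,v)<\infty$, then exactly one canonical path has label $y$ and ends at $v$, and its cost is $d(y,v)$. The canonical paths, read as strings of edges, are recognized by a deterministic automaton with $(K+1)^{O(s)}$ states.*

*Proof.* Edges labeled $\lambda$ have positive cost, so no edge into $q_0$ is tight for $\lambda$. Every other pair $(y,v)$ with $d(y,v)<\infty$ has a tight edge. Following a tight edge backward decreases $|y|+d(y,v)$. Hence following least tight edges backward from $(y,v)$ ends at $(\lambda,q_0)$ and yields the only canonical path. Its cost telescopes to $d(y,v)$.

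Let $\mu(y)=\min_vd(y,v)$, which is finite because of the jumps, and let $\bar d(y)$ be the vector $(d(y,v)-\mu(y))_{v\in V}$. For $a\in\Sigma$ and $v\in V$, the jumps give

$$\mu(y)\le d(ya,v)\le\mu(y)+K.$$

So $\bar d$ takes at most $(K+1)^s+1$ values, counting $\bar d(\lambda)$. Moreover,

$$d(ya,v)=\min_u\big(d(y,u)+c_a(u,v)\big),$$

where $c_a(u,v)$ is the least cost of a path labeled $a$ from $u$ to $v$. Therefore the pair $(\bar d(y),a)$ determines both $\bar d(ya)$ and the set of edges tight for $ya$. The automaton stores the current vertex, together with this pair if the label read so far is $ya$, or a marker if it is $\lambda$. This suffices to test each new edge. □

Let $J$ consist of the jumps and an end marker $\dashv$, so that $|J|\le bs^2+1$. The *transcript* of a path in $H_K$ is the string over $\Sigma\cup J$ that lists its tags and jumps in order, followed by $\dashv$. The next lemma turns transcripts into programs, using an arbitrary escape word $e$.

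**Lemma 3.6.** *Let $c\ge1$, $r=\lceil\log_b(c|J|+1)\rceil$, and $K=c+r$. Suppose that the run of $T$ on $\pi$ stays in $Q'$, ends in $f$, and outputs $x\neq\lambda$. Let $t$ be the transcript of the canonical path in $H_K$ that has label $x$ and ends at $f$. If $e\in\Sigma^c$ occurs $N$ times in $t$, then some ILFST $U$ of size $K^{O(s)}$ satisfies*

$$\mathrm{D}_U(x)\le|\pi|+rN.$$

*Proof.* A path from $q_0$ to $f$ can be rebuilt from its transcript, from left to right, while remembering only the current vertex.

- On a tag, follow edges of cost 0 until at a state, and take the edge with that tag.
- On a jump, follow edges of cost 0 until at its source, and take it.
- On $\dashv$, follow edges of cost 0 until at $f$.

If a step is impossible, reject. Any string whose only $\dashv$ is at the end, and which is not rejected, is the transcript of the path rebuilt from it.

The *phrases* are $e$ and the strings $(e\upharpoonright j)\,a$ with $0\le j<c$, $a\in\Sigma\cup J$, and $a\ne e[j]$. Every transcript factors uniquely into phrases. A phrase other than $e$ that ends in a symbol of $\Sigma$ is its own *codeword*. To the remaining $c|J|+1$ phrases, assign distinct codewords of the form $e\sigma$ with $\sigma\in\Sigma^r$. The codewords form a prefix code.

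Define a partial FST $W$ that reads codewords, storing the part of the current codeword read so far. On completing a codeword, it rebuilds the edges described by the phrase, passes them to the automaton of Lemma 3.5, and outputs their labels. The transition is undefined if either procedure rejects. After a phrase ending in $\dashv$, it enters an accepting state with no outgoing transitions.

An accepted input encodes the transcript of a canonical path to $f$, and its output is the label of that path. The label determines the path by Lemma 3.5, and the path determines the input. So distinct accepted inputs have distinct outputs. There are $O(cs^2)$ proper prefixes of codewords, and each transition outputs at most $c(s+1)$ symbols. Hence $\|W\|=K^{O(s)}$.

Let $\rho$ be the encoding of $t$, so that $W(\rho)=x$. If $t$ has $m_0$ tags and $m_1$ jumps, then $m_0+Km_1=d(x,f)\le|\pi|$. Each phrase $e$ grows by $r$ symbols when encoded, and each of the $m_1+1$ phrases ending in $J$ has a codeword of length $K$. Therefore

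$$|\rho|\le m_0+rN+K(m_1+1)\le|\pi|+rN+K.$$

To remove the last term, let $h=\min\{|\rho|,K+1\}$. Add a new initial state whose only transition, on input $0$, produces the output of $W$ on $\rho\upharpoonright h$ and enters the corresponding state. Distinct accepted inputs still have distinct outputs, and the size is still $K^{O(s)}$. The string $x$ now has an accepted program of length $\max\{1,|\rho|-K\}$, which is at most $|\pi|+rN$ because $|\pi|\ge1$. Apply Lemma 3.4. □

The following lemma shows that information loss supplies an escape word that is never needed for anything else.

**Lemma 3.7.** *Suppose that $T$ is not IL and that $Q'$ is its set of lossy states. There is a string $e$ with $1\le|e|\le5s^3+1$ that, for every $K$, occurs in no transcript of a canonical path of $H_K$.*

*Proof.* We first show that every lossy state $q$ has a collision whose strings have length at most $5s^2$. Deleting the longest common prefix from any collision at $q$ gives a collision at a state $p$ reachable from $q$. If one of its strings is empty, then $p$ lies on a cycle labeled $\lambda$, which gives a collision at $p$ of length at most $s$.

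Otherwise the two paths from $p$ have different first edges. Trace them with two pebbles, where a move advances either one pebble along an edge labeled $\lambda$, or both along edges labeled by the same symbol. Prescribe the first edge of each pebble, but allow any later edges. A configuration records both positions and which pebbles have moved, so there are at most $4s^2$ configurations. Some configuration in which both have moved and occupy the same state is reachable, hence reachable in fewer than $4s^2$ moves. This gives a collision at $p$ of length less than $4s^2$. In either case, prepend a shortest input leading from $q$ to $p$.

Next, for each lossy $q$, we choose one string $e_q$ of this collision whose path from $q$ is not a subpath of any canonical path. If the common final state is not lossy, neither path lies in $H$, and either string will do. Otherwise both paths lie in $H$. If their costs differ, choose the costlier one, since canonical paths are cheapest. If their costs are equal, neither is a suffix of the other. Read backward, they then first differ at edges $g_1<g_2$ that enter the same vertex. Choose the path using $g_2$ there. If a canonical path contained it, substituting the other path would show that $g_1$ is tight at that point, contrary to the minimality of $g_2$. None of these choices depends on $K$.

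Finally, list the lossy states as $p_1,\dots,p_m$, and put $w_0=\lambda$. Let $w_i=w_{i-1}e_q$ if $q=\delta(p_i,w_{i-1})$ is lossy, and $w_i=w_{i-1}$ otherwise. Set $e=w_m0$. If $e$ occurs in the transcript of a canonical path, that path contains the entire path of $w_m$ from some $p_i$, inside $H$. (The last symbol of $e$ ensures that the last chain is completed.) Then $q=\delta(p_i,w_{i-1})$ is lossy, and the canonical path contains the path of $e_q$ from $q$, a contradiction. □

**Theorem 3.8.** *Let $T$ be an FST of size at most $s$, where $s\ge2$, and let $x=T(\pi)$.*

1. *For $0<\epsilon\le1/2$, some ILFST $U$ of size $(\log(s/\epsilon))^{O(s)}$ satisfies $\mathrm{D}_U(x)\le(1+\epsilon)|\pi|$.*
2. *If $\delta(q_0,\pi)$ is lossy, or if $T$ is strongly connected, then some ILFST $U$ of size $s^{O(s)}$ satisfies $\mathrm{D}_U(x)\le|\pi|$.*

*In both parts $U$ may depend on $\pi$, but the size bound does not.*

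*Proof.* We may assume $x\ne\lambda$. For (1), take $Q'=Q$. In Lemma 3.6 we have $r=O(\log(cs))$, so we can choose $c=O(\log(s/\epsilon))$ with $r\le\epsilon b^c$. Then $K=O(\log(s/\epsilon))$. The transcript $t$ does not depend on $e$ and has at most $|\pi|$ tags. Hence some $e\in\Sigma^c$ occurs in it at most $|\pi|/b^c$ times. Apply Lemma 3.6 with this $e$.

For (2), if $\delta(q_0,\pi)$ is lossy, then so is every state on the run. Take $Q'$ and $e$ from Lemma 3.7, and apply Lemma 3.6 with $c=|e|$, $K=O(s^3)$, and $N=0$. If $T$ is strongly connected, then either all its states are lossy, or it is IL and we take $U=T$. □

### 3.3 An Exponential Lower Bound

We now show that the exponential size in Theorem 3.8 is nearly optimal. The hard strings are sequences of matrices, each with a hidden zero column. A lossy FST can simply name that column. An ILFST that tries to do so has to avoid giving many programs to sequences of matrices with several zero columns.

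Let $\gamma>0$ be a sufficiently small constant and let $n$ be sufficiently large. Put

$$m=\lceil\log_b2n\rceil,\quad r=4m,\quad N=\big\lfloor2^{\gamma n/\log^2n}\big\rfloor,\quad \tau=(2N^{3r})^{-16},\quad t=10^{16}.$$

A *matrix* has $r$ rows and $n$ columns, with entries in $\Sigma^2$. The entry $00$ is called *zero*. A *box* is a set of matrices that is the Cartesian product of $r$ sets of rows. Given a box and a set $A$ of columns, let $p(A)$ be the probability that the box contains a matrix chosen uniformly among those whose columns in $A$ are zero. Note that

$$p(\{j\})\le b^{2r}p(\emptyset). \tag{3.4}$$

**Lemma 3.9.** *If $p(A)\ge\tau b^{-2r}$, then all but at most $n/(4t)$ columns $j$ satisfy*

$$\left|\frac{p(A\cup\{j\})}{p(A)}-1\right|\le\frac1{2t}.$$

*Proof.* The ratio is 1 for $j\in A$. Let $Z$ be uniform among the matrices of the box whose columns in $A$ are zero. For $j\notin A$, let $\Delta_{\ell j}$ be the relative entropy, in nats, of the entry $Z_{\ell j}$ with respect to the uniform distribution. By subadditivity of entropy,

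$$\sum_{j\notin A}\sum_\ell\Delta_{\ell j}\le\ln\frac1{p(A)}\le\Lambda,\qquad\text{where }\Lambda=\ln\frac{b^{2r}}{\tau}=O(r\log N).$$

So all but at most $n/(4t)$ columns $j\notin A$ satisfy $\sum_\ell\Delta_{\ell j}\le4t\Lambda/n$. Fix such a column, and put $\beta_\ell=b^2\Pr[Z_{\ell j}=00]-1$. The Pinsker and Cauchy–Schwarz inequalities give

$$\sum_\ell|\beta_\ell|\le b^2\sqrt{2tr\Lambda/n}\le\frac1{4t},$$

since $r\Lambda=O(\gamma n)$ and $\gamma$ is small. The rows of $Z$ are independent, so $p(A\cup\{j\})/p(A)=\prod_\ell(1+\beta_\ell)$. This product lies between $1-1/(4t)$ and $\exp(1/(4t))$. □

Call a column $j$ *heavy* for the box if $p(\{j\})\ge\tau$ and $p(\{j\})>2p(\emptyset)$. The next lemma says that a box with heavy columns cannot avoid matrices with many zero columns.

**Lemma 3.10.** *If $j,a_1,\dots,a_t$ are independent uniformly random columns, then*

$$t\,\mathbb E\big[p(\{j\})\,\mathbf 1_{j\text{ is heavy}}\big]\le4\,\mathbb E\big[p(\{a_1,\dots,a_t\})\big].$$

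*Proof.* We may assume that there is a heavy column. Then $p(\emptyset)\ge\tau b^{-2r}$ by (3.4), so by Lemma 3.9 at most $n/(4t)$ columns are heavy.

Fix a heavy value of $a_1$, and reveal $a_2,\dots,a_t$ in order. Call a step successful if the new column is not heavy and adding it multiplies $p$ by at least $1-1/(2t)$. As long as all steps succeed, the current value of $p$ is at least $p(\{a_1\})/2\ge\tau/2$. So by Lemma 3.9, the next step succeeds with probability at least $1-1/(2t)$. Hence, with probability at least $1/2$, $a_1$ is the only heavy member of the list and $p(\{a_1,\dots,a_t\})\ge p(\{a_1\})/2$.

The same holds with any of the $t$ positions in place of the first. The $t$ events "only position $i$ is heavy" are disjoint, and summing their contributions proves the lemma. □

**Theorem 3.11.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, there is a strongly connected FST $T_n$ of size $O(n)$ with the following property. For infinitely many $x$, we have $\mathrm{D}_{T_n}(x)\le|x|$, and every ILFST $U$ of size at most $2^{\gamma n/\log^2n}$ satisfies*

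$$\mathrm{D}_U(x)>\mathrm{D}_{T_n}(x)+\frac{|x|}{8n}.$$

*Proof.* From its initial state, $T_n$ reads an $m$-digit number $d$ in base $b$ without output, copies the next $2d$ symbols, and arrives at a state $z$. In $z$, it outputs $00$ on any input. If that input is $0$, it copies $2(n-1)$ symbols and returns to $z$. Otherwise it returns to its initial state. Using one tree to read $d$ and one shared chain of states to count down, $T_n$ is strongly connected and has size $O(n)$.

For $R\ge1$, choose columns $\mathbf j=(j_1,\dots,j_R)$ independently and uniformly. Then choose $R$ matrices independently, the $i$th uniformly subject to column $j_i$ being zero. Let $x$ be their concatenation, written row by row, so that $|x|=2rnR$. Write $P_{\mathbf j}$ for the distribution of $x$ given $\mathbf j$, and $P_0$ for the uniform distribution on $\Sigma^{2rnR}$.

At most $2n-2<b^m$ entries lie between consecutive entries of the chosen columns. So $T_n$ can print $x$ using one number per matrix, one input symbol for each entry of a chosen column, and two for each other entry. Thus

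$$\mathrm{D}_{T_n}(x)\le|x|-rR+mR=|x|-3rR/4. \tag{3.5}$$

Fix an ILFST $U$ of size at most $N$ and a state $f$ of $U$. Let $X$ be the set of strings in $\Sigma^{2rnR}$ that have a program of length at most $2rnR-rR/2$ ending in $f$. Counting programs gives

$$P_0(X)\le2b^{-rR/2}. \tag{3.6}$$

We will show that $\Pr[x\in X]\le4\cdot2^{-R}$.

Cut the path of such a program immediately after the edge carrying the last symbol of each row, except the final row. The *type* of the path lists the endpoint and cost of each of the $rR$ pieces. Since no cycle has label $\lambda$, a piece has fewer than $(2n+1)N\le N^2$ edges. So there are at most $N^{3rR}$ types. Pieces of paths of the same type can be exchanged independently, so the labels of the paths of one type form a product $B=B_1\times\dots\times B_R$ of boxes. By Observation 2.1(3), these products are disjoint. Hence they partition $X$.

Let $p_i$ be the function $p$ of the box $B_i$. Then

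$$\Pr[x\in X]=\mathbb E_{\mathbf j}\sum_BP_{\mathbf j}(B),\qquad P_{\mathbf j}(B)=\prod_ip_i(\{j_i\}).$$

We divide the pairs $(\mathbf j,B)$ into three classes.

(1) Suppose that $p_i(\{j_i\})<\tau$ for at least $R/16$ indices $i$. Then $P_{\mathbf j}(B)\le\tau^{R/16}=2^{-R}N^{-3rR}$. These pairs contribute at most $2^{-R}$.

(2) Let $h(\mathbf j,B)$ be the number of indices $i$ such that $j_i$ is heavy for $B_i$, and suppose that $h(\mathbf j,B)\ge R/16$. For every $B$, Lemma 3.10 gives

$$\mathbb E_{\mathbf j}\big[P_{\mathbf j}(B)\,t^{h(\mathbf j,B)}\big]\le\prod_{i=1}^R\Big(\mathbb E\,p_i(\{j\})+4\,\mathbb E\,p_i(\{a_1,\dots,a_t\})\Big)=5^RP^*(B).$$

Here $P^*$ is the probability distribution that, independently for each matrix, sets one random column to zero with probability $1/5$, and otherwise sets $t$ independently chosen columns to zero. The other entries are uniform. Since the sets $B$ are disjoint, $\sum_BP^*(B)\le1$. So these pairs contribute at most $5^Rt^{-R/16}=2^{-R}$.

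(3) For any other pair, $p_i(\{j_i\})\le2p_i(\emptyset)$ holds for all but at most $R/8$ indices. Using (3.4) for the exceptions, we get $P_{\mathbf j}(B)\le2^Rb^{rR/4}P_0(B)$. By (3.6) and $r\ge8$, these pairs contribute at most $2\cdot2^Rb^{-rR/4}\le2\cdot2^{-R}$.

This proves that $\Pr[x\in X]\le4\cdot2^{-R}$. There are finitely many pairs $(U,f)$. So for each sufficiently large $R$, some outcome $x$ satisfies $\mathrm{D}_U(x)>|x|-rR/2$ for all ILFSTs $U$ of size at most $N$. Compare this with (3.5), and note that $rR/4=|x|/(8n)$. □

### 3.4 Bounds in Terms of Description Length

We can now prove the main theorem. Recall that $\kappa$ is defined by (1.2).

**Theorem 3.12.** *There is a $k_0$ such that the following hold for all $k\ge k_0$.*

1. *$\kappa(k,0)=\infty$.*
2. *For $0<\epsilon\le1/2$, we have $\Omega(\log(1/\epsilon))\le\kappa(k,\epsilon)\le(\log(k/\epsilon))^{O(k)}$.*
3. *For $0<\epsilon\le1/k$, we have $\kappa(k,\epsilon)\ge2^{\Omega(k/\log^3k)}$.*
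4. *For $n\ge2$, the least $k'$ such that $\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le\mathrm{D}^k_{\mathrm{FS}}(x)$ for all $x$ of length at most $n$ lies between $\Omega(\log n)$ and $(\log kn)^{O(k)}$.*
5. *The least $k'$ such that $\mathrm{D}^{k'}_{\mathrm{ILFS}}(x)\le\mathrm{D}_T(x)$ for all $x$ and all strongly connected $T$ with $|T|\le k$ lies between $2^{\Omega(k/\log^3k)}$ and $2^{O(k\log k)}$.*

*Proof.* We use (2.1) to pass between size and description length, and we take $k_0\ge|T_0|$.

Suppose that (1.2) holds, and let $s=O(k')$ bound the size of the ILFSTs of description length at most $k'$. For a string $x$ from Theorem 3.3,

$$2^{-As}|x|\le\epsilon\,\mathrm{D}_{T_0}(x)\le\epsilon|x|.$$

This proves (1) and the lower bound in (2). If the exact inequality holds for all lengths up to $n$, the same theorem gives $n<2^{As}$, which is the lower bound in (4).

The upper bounds in (2) and (5) follow by applying Theorem 3.8 to a shortest program for $x$. For the upper bound in (4), use (2) with $\epsilon=1/(n+1)$. If $\mathrm{D}^k_{\mathrm{FS}}(x)\le n$, the exact inequality follows because program lengths are integers. Otherwise the identity transducer suffices.

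Finally, choose $n=\Theta(k/\log k)$ with $|T_n|\le k$. For large $k$ we have $1/(8n)\ge1/k$, so Theorem 3.11 gives (3) and the lower bound in (5). □

Part (2) is enough for the application to infinite sequences in [3]. Letting $\epsilon\to0$ shows that for every $S\in\Sigma^\infty$,

$$\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm{D}^k_{\mathrm{ILFS}}(S\upharpoonright n)}{n}=\lim_{k\to\infty}\liminf_{n\to\infty}\frac{\mathrm{D}^k_{\mathrm{FS}}(S\upharpoonright n)}{n},$$

and likewise with limits superior. These equalities are the only consequences of (1.1) used there.

Two gaps remain. We have not determined the polylogarithmic factors in the exponents of (3) and (5), and we do not know whether the exponent of $\log(1/\epsilon)$ in (2) must grow with $k$.
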